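# Variable Importance using Random Forests of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Random forests rank features by the impurity reduction credited to them over all nodes of all trees. The known sample-optimal guarantees for impurity-based selection cover only trees with one split. We prove that the full, uncorrected score of a median-split forest recovers the support of an $s$-sparse linear or monotone additive model from the optimal $O(s\log p)$ samples. This holds at every depth, including fully grown trees. With $s=p^\theta$ active features and $m=p^\lambda$ candidates competing at each node, it holds whenever $\theta>0$, $\lambda\ge0$ and $\theta+\lambda<1$.

## 1 Introduction

The default importance score of a random forest [4] adds up the impurity reductions of all splits made on a feature. Kazemitabar, Amini, Bloniarz and Talwalkar [1] call it TREEWEIGHT. They analyzed a one-split surrogate, DSTUMP, which cuts each feature at its median. Their main theorem shows that $n\gtrsim s^2\log p$ samples suffice in a linear model with coefficients of size $s^{-1/2}$. They left multi-level trees as an open problem.

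Banihashem, Hajiaghayi and Springer [2] lowered the bound to $s\log p$, again for one split. That order is optimal. What remains is whether the score used in practice achieves it.

Depth is a serious obstacle, because a fully grown tree distributes the whole sum of squares, noise included, among the features. The average feature receives a score of order $n/p$. With $m$ candidates per node, an active feature earns only about $(m/s)(n/p)$ at the root. When $m\ll s$, the overfitting term is therefore much larger than this signal, and bounding its size cannot separate the features.

We show that the overfitting term is nearly *the same for all features*, so that it cancels from the ranking. This extends the main theorem of [1], at the optimal rate, from one split to forests of any depth with greedy choice of the splitting feature.

## 2 Related Work

The closest results concern stumps. The score in [1] is the variance of one child. Klusowski and Tian [3] optimize the cut point and come within a logarithmic factor of $s\log p$ in Gaussian linear models. The analysis in [2] reaches $s\log p$ for median and optimal cuts, and covers monotone additive models. It uses both children and writes the impurity reduction as a squared difference of means, as we do. This two-sided DSTUMP is our procedure with depth one, one candidate per node, and infinitely many trees on the full sample.

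A second group of papers studies deep trees at the population level or asymptotically. Louppe et al. [5] treat totally randomized trees, and Scornet [6] relates the score to a variance decomposition. Soonaye, Pinot and Scornet [7] describe how feature subsampling changes population scores. These works do not give a sample size for exact recovery.

A third group studies bias. Li et al. [8] bound the expected total score of the inactive features in terms of depth and leaf size, and propose an out-of-bag correction. Their bound gives no separation for fully grown trees. Durst, Fröhlich and Behr [9] show that correlation between features distorts the ranking. To our knowledge, no sample-optimal recovery guarantee has been published for the uncorrected score of a fully grown forest.

Several of our tools are borrowed. The conditional exchangeability of points within a child is central to [1]. Union bounds over all reachable nodes appear in [8, 10]. Condition (7) below is a spread condition of the kind used in [16], and we establish it by the classical switching method. Lemma 5 is a crude form of the global hypercontractive inequalities of [11, 12].

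## 3 Selection consistency

We observe $N$ i.i.d. samples with $p\ge\max(N,3)$ features. The response depends on an unknown set $S$ of $s<p$ *active* features. A procedure *succeeds* if every active feature scores strictly higher than every inactive one. We write $x_k$ for the $k$th column of the design and $L=\log p$.

**The TREEWEIGHT algorithm.** A node is a set $A$ of sample indices. For $|A|$ even and a column $x$, let $e_A(x)$ equal $+1$ on the half of $A$ with the larger values of $x$, $-1$ on the other half, and $0$ off $A$. Splitting at the median reduces the sum of squares by the *gain*

$$g_A(x)=\langle e_A(x),y\rangle^2/|A|.$$

---
**Algorithm 1** TREEWEIGHT with median splits

**input** depth $D\ge1$; subsample size $n\le N$, a multiple of $2^D$; candidates per node $m$; number of trees $B$

1. For each tree, draw $n$ samples without replacement ($n=N$ is allowed).
2. At each node of depth less than $D$, draw a uniform ordered list of $m$ distinct features. Split at the median of the first one that maximizes the gain, and credit it with that gain.

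**output** the $s$ features with the largest average credit per tree

---

The trees are fully grown when $n=2^D$.

**The models.** In both models the design entries are i.i.d. uniform on $[0,1]$. The noise is i.i.d., independent of the design, and satisfies $\mathbb Ee^{tw_i}\le e^{t^2\sigma^2/2}$ for all $t$.

**Model 1** (Sparse linear model). *$y_i=\sum_{j\in S}\beta_jx_{ij}+w_i$. Put $\gamma_j=|\beta_j|>0$.*

**Model 2** (Sparse monotone additive model). *$y_i=\sum_{j\in S}f_j(x_{ij})+w_i$, with each $f_j$ monotone. For uniform $U$, put*
$$\gamma_j=2\,\big|\mathbb E[f_j(U)\mid U>\tfrac12]-\mathbb E[f_j(U)\mid U\le\tfrac12]\big|>0,$$
*and assume $\sup f_j-\inf f_j\le K\gamma_j$.*

Model 1 is a case of Model 2 with $K=1$. Define

$$v^2=\sigma^2+\sum_{j\in S}\gamma_j^2,\qquad \kappa=v^2/\min_{j\in S}\gamma_j^2\ \ge s.$$

In each theorem we assume $B\ge C_*(\kappa p/m)^2L^3$, where $C_*$ is that theorem's constant.

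### 3.1 Linear Setting

**Theorem 1.** *For each $\varepsilon\in(0,1)$ there is a constant $C_*$ with the following property. Assume Model 1 with $N(0,\sigma^2)$ noise and $v\le\sigma\log p$. Suppose that*

$$\min(n,m)\ge(\log p)^{C_*},\qquad \kappa m\le p^{1-\varepsilon}.\tag{1}$$

*Then, at every depth $D$, TREEWEIGHT succeeds with probability at least $1-1/p$ if*

$$|\beta_S|_{\min}^2\ \ge\ C_*\Lambda\,(\|\beta\|_2^2+\sigma^2)\frac{\log p}{n},\qquad \Lambda=\log\frac{e\log p}{\log m}.\tag{2}$$

Condition (2) says $n\ge C_*\kappa L\Lambda$. The factor $\Lambda$ is bounded when $m$ is any fixed positive power of $p$, and it is always $O(\log\log p)$. The corresponding condition in [1, Theorem 1] has $\sqrt{\log p/n}$ in place of $\Lambda\log p/n$ and applies only at depth one. Note that (1) does not require $m$ to be large relative to $s$.

For $m=1$, fewer assumptions are needed.

**Theorem 2.** *There is an absolute constant $C_*$ such that, under Model 1 with $m=1$ and $sD\le p$, TREEWEIGHT succeeds with probability at least $1-1/p$ whenever $n\ge C_*\kappa\log p$.*

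**Corollary 1.** *Assume Gaussian noise, $\sigma\asymp\|\beta\|_2\asymp1$ and $|\beta_S|^2_{\min}\asymp1/s$. Let $s=\lfloor p^\theta\rfloor$ and $m=\lfloor p^\lambda\rfloor$ for fixed $\theta>0$ and $\lambda\ge0$ with $\theta+\lambda<1$. Then, at every depth, TREEWEIGHT succeeds with probability tending to one if $n\gtrsim s\log p$.*

This order is optimal among all procedures. Take $S$ uniformly at random, $\beta_j=s^{-1/2}$ on $S$, and $\sigma=1$. Each sample carries at most $\frac12\log\frac{13}{12}$ nats about $S$, so Fano's inequality forces $N\gtrsim s\log(p/s)$.

### 3.2 General Additive Model Setting

**Theorem 3.** *Theorems 1 and 2 hold under Model 2, with (2) read as $n\ge C_*\kappa L\Lambda$ and with $C_*$ also depending on $K$.*

All proofs below are written for Model 2.

### 3.3 Proof of Theorem 1

The lemmas and Theorem 2 are proved in the supplement. We center each $f_j$ and rescale so that $v=1$. Constants $C,c>0$ depend only on $K$ and $\varepsilon$, and $C_*$ is chosen last. By (1), a large $C_*$ also forces $p$ to be large. "W.h.p." means with failure probability at most $p^{-15}$. Put $\eta=m/p$ and $a_d=n/2^d$.

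**Reduction to one subsample.** Fix a subsample. Let $I_{k,d}$ be the credit to feature $k$ at depth $d$, averaged over the candidate lists, and let $I_k=\sum_{d<D}I_{k,d}$. We will show that, with probability at least $1-p^{-10}$,

$$\min_{k\in S}I_k-\max_{k\notin S}I_k\ \ge\ c\,\eta n/\kappa.\tag{3}$$

This suffices for both theorems. W.h.p. $\max_{i\le N}|y_i|\le C\sqrt L$, so each tree distributes total credit at most $CnL$. By Markov's inequality, except with probability $p^{-2}$, at most a fraction $p^{-8}$ of the subsamples violate (3). Averaging over subsamples then preserves half of the margin. Hoeffding's inequality and the bound on $B$ show that the finite forest preserves a quarter of it w.h.p.

A *path* is a sequence of fewer than $D$ pairs (feature, side). It determines a *reachable* node. Since $2^D\le p$, there are at most $e^{CL^2}$ paths.

**Lemma 1.** *W.h.p. all of the following hold.*

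*(a) $\max_i|y_i|\le C\sqrt L$ and $\max_i|w_i|\le C\sigma\sqrt L$.*

*(b) $g_A(x_k)\le\Gamma:=CL^3$ for every $k\notin S$ and every reachable $A$.*

*(c) Every reachable $A$ with $|A|\ge L^{12}$ contains at least $|A|/8$ disjoint pairs whose responses differ by at least $\sigma$. If its path uses only inactive features, then also $\sum_{i\in A}y_i^2\le C|A|$.*

*(d) The root gain is at least $cn\gamma_k^2$ for $k\in S$ and at most $CL$ for $k\notin S$.*

**A baseline common to all features.** Let $\pi_d(A)$ be the probability, given the data, that $A$ is a node at depth $d$. Insert a candidate of gain $t$ at a uniform position in a random list of $m-1$ features, and let $\psi_A(t)$ be its probability of winning at $A$. Set

$$H_A(x)=\min\{g_A(x),\Gamma\}\,\psi_A(g_A(x)).$$

Define $\pi^k_d,\psi^k_A,H^k_A$ in the same way, with all lists drawn from $[p]\setminus\{k\}$. Let $\mu$ be the uniform law on $[0,1]^n$, and put

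$$J_{k,d}(x)=\sum_A\pi_d^k(A)H_A^k(x),\qquad b_d=\sum_A\pi_d(A)\int H_A\,d\mu.$$

The function $J_{k,d}$ is determined by $(y,X_{-k})$, where $X_{-k}$ is the design without column $k$. The number $b_d$ does not depend on $k$.

With gains truncated at $\Gamma$, the credit at depth $d$ is exactly $\bar I_{k,d}=\eta\sum_A\pi_d(A)H_A^k(x_k)$. We have $I_{k,d}\ge\bar I_{k,d}$, with equality for inactive $k$ by Lemma 1(b).

A list contains $k$ with probability at most $\eta$, so $|\psi_A-\psi_A^k|\le\eta$. Coupling the $d$ lists above each of the $2^d$ positions in the tree gives $\sum_A|\pi_d(A)-\pi^k_d(A)|\le2^{d+1}d\eta$. Hence, by (1),

$$\sum_{d<D}\Big(\big|\bar I_{k,d}/\eta-J_{k,d}(x_k)\big|+\Big|\int J_{k,d}\,d\mu-b_d\Big|\Big)\le C\eta nL^5=o(n/\kappa).\tag{4}$$

It remains to compare $J_{k,d}(x_k)$ with $\int J_{k,d}\,d\mu$.

**The conditional law of a column.** Given $(y,X_{-k})$, an inactive column has law $\mu$, and we put $\tau_k=0$.

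For active $k$, the conditioning reveals $\tilde y_i=f_k(x_{ik})+w_i$. The entries of $x_k$ remain independent, with densities proportional to

$$\exp\{(\tilde y_if_k(x)-f_k(x)^2/2)/\sigma^2\}.$$

Here $|f_k|\le K\gamma_k$, and w.h.p. $\max_i|\tilde y_i|\le K\gamma_k+C\sigma\sqrt L$. Put

$$\tau_k=C\gamma_k\sqrt L/\sigma\le C\gamma_kL^{3/2}\tag{5}$$

with $C$ large. Whenever $\tau_k\le1$, these densities lie in $[1-\tau_k,1+\tau_k]$.

**Greedy nodes are spread out.** Define

$$\zeta=m^{-\varepsilon/4},\qquad j_0=\lfloor\varepsilon L/4\rfloor,\qquad \delta_d=\max(a_d,L^{12})/n.$$

Although the splits are chosen using $y$, they keep small sets of points together hardly more often than random splits do.

**Lemma 2.** *Fix $k$. W.h.p., for all $d<D$,*

$$\int\psi_A^k(g_A(x))\,d\mu(x)\le\zeta\quad\text{whenever }\pi_d^k(A)>0,\tag{6}$$

$$\sum_{A\supseteq T}\pi^k_d(A)\le2\delta_d^{|T|-1}\quad\text{whenever }1\le|T|\le j_0.\tag{7}$$

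**Concentration at the deep levels.** Let $q$ be the least even integer with $\zeta^{q/8}\le p^{-30}$, so that $q\le CL/\log m$. Put $\delta_*=e^{-300/\varepsilon}q^{-2}$.

The next lemma is the main step. Its error contains no term of order $\sqrt n$, because the unordered median partition of a node is independent of any single coordinate of the column.

**Lemma 3.** *Let $\pi$ be nonnegative weights of total mass $n/a$ on the subsets of $[n]$ of even size $a$. Suppose they satisfy (7) with some $\delta\le\min(\delta_*,L^{12}a/n)$ in place of $\delta_d$. Let $h_A(x)\in[0,1]$ depend only on the unordered median partition of $A$ under $x$, with $\int h_A\,d\mu\le\zeta$. Let $\nu$ be a product law whose marginal densities lie in $[1-\tau,1+\tau]$, where $a\tau^2\le1$. Then $F=\sum_A\pi(A)h_A$ satisfies, w.h.p. under $\nu$,*

$$\Big|F-\int F\,d\mu\Big|\le L^9\zeta^{1/8}(1+n\tau^2).$$

Let $d_0=\lceil\log_2(1/\delta_*)\rceil$, so that $1\le d_0\le C\Lambda$. For $d\ge d_0$, condition (1) gives $\delta_d\le\delta_*$. If also $a_d\tau_k^2\le1$, apply Lemma 3 conditionally on $(y,X_{-k})$ with $h_A=H_A^k/\Gamma$. Since $m\ge L^{C_*}$, w.h.p.

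$$\Big|J_{k,d}(x_k)-\int J_{k,d}\,d\mu\Big|\le L^{-5}(1+n\tau_k^2).\tag{8}$$

If instead $a_d\tau_k^2>1$, then $k$ is active and we need only the lower bound on $J_{k,d}(x_k)$ in (8). It holds because $J_{k,d}\ge0$ and $\int J_{k,d}\,d\mu\le\Gamma\zeta n/a_d\le\Gamma\zeta n\tau_k^2$.

**The top levels.** Let $k\notin S$ and $d<d_0$. Then $2^d\le CL^2$ and $a_d\ge L^{12}$. Nodes lying below an active split contribute at most $C2^dds\eta\Gamma=o(1)$ to $J_{k,d}$.

For any other node, Lemma 1(c) and fact (P1) of the supplement give $\int e^{2cg_A}d\mu\le4$. By convexity, Cauchy–Schwarz and (6),

$$\int e^{cH^k_A}d\mu\le1+\int\psi_A^k(g_A)\,e^{cg_A}d\mu\le1+2\sqrt\zeta.$$

The depth-$d$ nodes of one tree are disjoint, so their terms are independent under $\mu$. By Jensen's inequality over trees, their contribution $J'$ satisfies $\int e^{cJ'}d\mu\le(1+2\sqrt\zeta)^{2^d}\le2$. Thus $J_{k,d}(x_k)\le CL$ w.h.p.

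Now let $k\in S$. By Lemma 1(d), $k$ wins at the root whenever it is the only active candidate. This has probability at least $\eta(1-s\eta)\ge\eta/2$. Hence $I_{k,0}\ge c\eta n\gamma_k^2$.

**Conclusion.** Put $b=\sum_{d_0\le d<D}b_d$ and take a union bound over $k$ and $d$. Combining the top-level bounds with (4), (5) and (8) gives

$$I_k/\eta\le b+CL\Lambda+o(n/\kappa)\qquad(k\notin S),$$

$$I_k/\eta\ge b+cn\gamma_k^2-C(1+n\gamma_k^2)/L-o(n/\kappa)\qquad(k\in S).$$

Since $n\gamma_k^2\ge n/\kappa\ge C_*L\Lambda$, inequality (3) follows. ∎

## 4 Discussion

With independent continuous features and median splits, deep trees inflate all importance scores by nearly the same amount. The uncorrected ranking therefore has optimal sample complexity without pruning or held-out data.

Several cases remain open. Our theorems do not cover $2\le m<(\log p)^{C_*}$, values of $m$ beyond the range in (1), or bootstrap sampling with replacement. For $m>1$ we use Gaussian noise to control the conditional law of an active column. We have not tried to minimize the number of trees. Finally, the cancellation in Lemma 3 relies on median cuts and independent features, so optimized cuts and correlated designs need a different argument.

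---

# Supplementary Material

## A Setup

Besides standard sub-Gaussian and Bernstein bounds, we use three published inequalities.

- **U-statistics [13].** Average a $[0,1]$-valued kernel over all ordered $r$-tuples of distinct elements of an i.i.d. sample of size $p'$. The average exceeds its mean by $t$ with probability at most $\exp(-2\lfloor p'/r\rfloor t^2)$.
- **Permutations [14].** Suppose a function of a uniform permutation of $a$ points changes by at most 2 under any transposition. It deviates from its mean by $t$ with probability at most $2e^{-ct^2/a}$.
- **Hanson–Wright [15].** If $r$ has independent centered entries of sub-Gaussian norm $O(1)$ and $M$ has zero diagonal, then $\|r^TMr\|_{L^q}\le Cq\|M\|_F$ for $q\ge2$.

We also need three facts about median splits.

**(P1)** If $e$ is a uniform balanced sign vector, then $\langle e,u\rangle$ is sub-Gaussian with variance proxy $2\|u\|^2$. To see this, generate $e$ by drawing a uniform perfect matching and orienting its pairs independently.

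**(P2)** Permuting the entries of $x_k$ inside a node leaves that node and its ancestors unchanged, since all its points lie on the same side of each earlier cut. Hence, given $X_{-k}$, $w$ and the node $A$ reached by a fixed path, $e_A(x_k)$ is uniform. The same holds given the whole partition produced by a fixed assignment of splitting features.

**(P3)** Let $z=f_k(x_k)$. By monotonicity, $|\langle e_A(x_k),z\rangle|$ is the maximum of $\langle e,z\rangle$ over balanced signs on $A$. It is therefore at least $\sum|z_i-z_{i'}|$, summed over any perfect matching of $A$. Also $\mathbb E|f_k(U)-f_k(U')|\ge\gamma_k/4$ for independent uniform $U,U'$, because they fall on opposite sides of $1/2$ with probability $1/2$.

*Proof of Lemma 1.* Part (a) is a union bound, as each $y_i$ has sub-Gaussian norm $O(1)$.

For (b), condition on $y$ satisfying (a). By (P1) and (P2), $\mathbb P(g_A(x_k)>CLt)\le2e^{-t}$ for each path and each inactive $k$. Take $t=CL^2$ and a union bound.

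For (c), condition on the design and match the points of $A$ by a fixed rule. Because the noise is Gaussian, each pair independently has a response difference of at least $\sigma$ with probability at least $0.4$. A path of inactive features is independent of $y$, so Bernstein's inequality bounds its sum of squares. Both claims fail with probability at most $e^{-c|A|}$, which absorbs the union over paths.

For (d), the inactive case follows from (P1) and (c). For active $k$, (P3) and Hoeffding's inequality give $|\langle e_{[n]}(x_k),z\rangle|\ge n\gamma_k/8-C\sqrt{nL}$. The vector $y-z$ is independent of $x_k$ and contributes at most $C\sqrt{nL}$. Now use $n\gamma_k^2\ge C_*L$. ∎

## B Proof of Lemma 2

**Lemma 4.** *Fix a node $A$ of even size $a\ge L^{12}$ with $\max_{i\in A}|y_i|\le C\sqrt L$. Suppose it contains at least $a/8$ disjoint pairs whose responses differ by at least $\sigma\ge1/L$. Draw $m\le p$ independent uniform balanced sign vectors on $A$, and choose one of largest gain. For any $T\subseteq A$ with $1\le|T|=j\le L$, the chosen vector is constant on $T$ with probability at most $(1+2L^{-2})2^{1-j}$.*

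*Proof.* Let $e$ be uniform, and put $Z=\langle e,y\rangle$ and $\Delta=4j\max_{i\in A}|y_i|$. We first show that, for every $t$,

$$\mathbb P(|Z|\ge t-\Delta)\le(1+L^{-2})\,\mathbb P(|Z|>t)+p^{-3}.\tag{9}$$

Among the given pairs, let $N_+$ count those whose higher response has sign $+1$ and whose lower response has sign $-1$. Let $N_-$ count those with the reverse signs. The two counts have the same mean, which is at least $a/32$. Call $e$ *typical* if both are within $C\sqrt{aL}$ of this mean. By [14], $e$ is atypical with probability at most $p^{-3}$.

Put $h=\lceil\Delta/\sigma\rceil\le CL^{5/2}$. If $e$ is typical and $Z\ge0$, reverse the signs in $h$ uniformly chosen pairs of type $N_-$. If $e$ is typical and $Z<0$, do this with pairs of type $N_+$. In both cases $|Z|$ increases by at least $2\sigma h>\Delta$.

The sign of the new $Z$ identifies which case occurred. In the first case, all preimages of a given output have the same counts $N_\pm$. There are at most $\binom{N_++h}{h}$ of them, and each produces that output with probability $1/\binom{N_-}{h}$. The output therefore has density, relative to the uniform law, at most

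$$\Big(\frac{N_++h}{N_--h}\Big)^h\le\exp\Big(\frac{Ch(\sqrt{aL}+h)}a\Big)\le1+L^{-2}.$$

The second case is symmetric. This proves (9).

Now fix a sign pattern $u$ on $T$. Overwrite $e_T$ by $u$, and restore balance by flipping at most $j$ uniformly chosen signs of the excess type outside $T$. The result is uniform conditional on $e_T=u$, and $Z$ has moved by at most $\Delta$. So the right side of (9) also bounds $\mathbb P(|Z|\ge t\mid e_T=u)$.

Take $t$ to be the largest $|Z|$ among the other $m-1$ vectors. A given vector is the strict maximum with probability at most $1/m$. Hence the chosen vector has pattern $u$ with probability at most

$$m\,\mathbb P(e_T=u)\big((1+L^{-2})/m+p^{-3}\big).$$

The two constant patterns have total probability at most $2^{1-j}$ under the uniform law. ∎

*Proof of Lemma 2.* Fix a path avoiding $k$, with node $A$. Condition on $y$, the active columns and the columns on the path. At least $p/2$ inactive columns other than $k$ remain, and they are i.i.d. with law $\mu$. Call them *fresh*. By (1), a list contains a non-fresh feature with probability at most $C(s+D)\eta\le p^{-\varepsilon/3}$.

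An average over fresh lists is a U-statistic. By [13], it exceeds its mean by $p^{-\varepsilon/3}$ with probability at most $\exp(-cp^{\varepsilon/3})$. This absorbs a union over all paths and all sets $T$ of size at most $j_0$, which give at most $e^{CL^2}$ choices.

For (6), the kernel is the probability that a new uniform column wins against the list. Its mean is $1/m$ by exchangeability. The integral is thus at most $1/m+2p^{-\varepsilon/3}\le\zeta$.

For (7), suppose $|A|\ge L^{12}$ and $T\subseteq A$. By Lemma 1 we may assume the hypotheses of Lemma 4, which depend only on the conditioned variables. The split at $A$ then keeps $T$ together with probability at most

$$(1+2L^{-2})2^{1-|T|}+2p^{-\varepsilon/3}\le(1+3L^{-2})2^{1-|T|},$$

where we used $2^{j_0}\le p^{\varepsilon/4}$. Multiply these bounds over the levels $d'<d$ with $a_{d'}\ge L^{12}$. If there are $d^*$ such levels, then $2^{-d^*}\le\delta_d$. Since $(1+3L^{-2})^D\le2$, we obtain (7). ∎

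## C Proof of Lemma 3

Under a product law, let $E_i$ integrate out coordinate $i$, and put $\Delta_R=\prod_{i\in R}(\mathrm{Id}-E_i)$. Write $f=\sum_Uf_U$ for the Hoeffding decomposition, so that $\Delta_Rf=\sum_{U\supseteq R}f_U$.

**Lemma 5.** *For bounded $f$ and even $q\ge2$,*

$$\mathbb E\Big(\sum_Uq^{-|U|}f_U\Big)^q\le\sum_R\mathbb E\,V_R^{q/2},\qquad V_R=\mathbb E[(\Delta_Rf)^2\mid x_R]=\sum_{U\supseteq R}\mathbb E[f_U^2\mid x_R].$$

*Proof.* We prove the inequality for functions with values in a Hilbert space $\mathcal H$. Let $u\in\mathcal H$ and $\mathbb E\xi=0$. As a polynomial in $t$, $\|u+t\xi\|^q$ has coefficients dominated in absolute value by those of $(\|u\|+t\|\xi\|)^q$. Its linear coefficient has mean zero. For $2\le j\le q$,

$$\|u\|^{q-j}\|\xi\|^j\le\|u\|^{q-2}\|\xi\|^2+\|\xi\|^q.$$

Since $\sum_{j\ge2}\binom qjq^{-j}<1$, it follows that

$$\mathbb E\|u+\xi/q\|^q\le(\|u\|^2+\mathbb E\|\xi\|^2)^{q/2}+\mathbb E\|\xi\|^q.$$

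This is the case of one coordinate.

In general, let $P_i=E_i+(\mathrm{Id}-E_i)/q$ and $P'=P_2\cdots P_n$. Applying the last display in $x_1$ gives

$$\mathbb E\|P_1P'f\|^q\le\mathbb E\big(E_1\|P'f\|^2\big)^{q/2}+\mathbb E\|P'\Delta_{\{1\}}f\|^q.$$

Apply the induction hypothesis to the first term, using the Hilbert space of square-integrable $\mathcal H$-valued functions of $x_1$. This yields the terms with $1\notin R$. Applying it to the second term, for each fixed $x_1$, yields the terms with $1\in R$. ∎

*Proof of Lemma 3.* Expectations and Hoeffding components refer to $\nu$ unless marked with $\mu$.

**One node.** Write $h=h_A$. Under $\mu$, given $x_i$ with $i\in A$, the other points of $A$ are exchangeable. The set of points on the same side as $i$ is therefore uniform. Hence $h^\mu_{\{i\}}=0$ for all $i$.

Write the marginal densities of $\nu$ as $1+\phi_i$. Then $\mathbb Eh=\sum_T\int h_T^\mu\prod_{i\in T}\phi_i\,d\mu$. Cauchy–Schwarz gives

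$$|\mathbb Eh-\mathbb E_\mu h|\le\sqrt\zeta\Big(\sum_{r\ge2}\frac{(a\tau^2)^r}{r!}\Big)^{1/2}\le a\tau^2\sqrt\zeta.\tag{10}$$

Similarly, $\mathbb E[h\mid x_i]$ is a constant plus a sum over $T\ni i$ with $|T|\ge2$. The term for $T$ has $L^2(\mu)$ norm at most $\|h_T^\mu\|\tau^{|T|-1}$. Using $1+\phi_i\le2$ and Cauchy–Schwarz,

$$\sum_i\mathbb Eh_{\{i\}}^2\le2\sum_i\Big(\sum_{T\ni i}\frac{\|h^\mu_T\|^2}{|T|}\Big)\sum_{r\ge1}\frac{(r+1)(a\tau^2)^r}{r!}\le10a\tau^2\zeta.\tag{11}$$

Next let $R\subseteq A$ with $|R|=r$. Under $\mu$, any feasible sign pattern on $R$ has probability at least $16^{-r}$. Indeed, its probability is at least $4^{-r}$ if $r\le a/4$, and at least $2^{-a}$ otherwise. Given $x_R$, sign vectors that agree on $R$ are equally likely. So conditioning on $x_R$ multiplies the probability of each sign vector by at most $16^r$. Changing measure by Cauchy–Schwarz,

$$\mathbb E[h^2\mid x_R]\le(16^r\zeta)^{1/2}(1+\tau^2)^{a/2}\le2\cdot4^r\sqrt\zeta$$

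for every $x_R$. Expanding $\Delta_R$ into its $2^r$ terms now gives

$$\mathbb E[(\Delta_Rh)^2\mid x_R]\le2\cdot16^r\sqrt\zeta.\tag{12}$$

**High degrees.** Put $W(U)=\sum_{A\supseteq U}\pi(A)$. By Cauchy–Schwarz, pointwise,

$$F_U^2\le W(U)\sum_{A\supseteq U}\pi(A)\,(h_A)_U^2.\tag{13}$$

For $|U|>j_0$ we have $W(U)\le2\delta^{j_0-1}$. The sum of these components thus has second moment at most $2n\delta_*^{j_0-1}\le p^{-30}$. It is at most $1/p$ in absolute value, except with probability $p^{-28}$.

**Low degrees.** Let $G=\sum_{1\le|U|\le j_0}F_U$, and apply Lemma 5 to $f=\sum_{1\le|U|\le j_0}q^{|U|}F_U$. For these sets $q^{2|U|}W(U)\le2q^2$. When $|U|\ge2$, this improves to $2q^4\delta$.

By (11), (13) and (12) with $r=0$,

$$V_\emptyset\le20q^2n\tau^2\zeta+4q^4\delta(n/a)\sqrt\zeta.$$

For $1\le|R|=r\le j_0$, inequalities (12) and (13) give

$$V_R\le2q^2\cdot2\delta^{r-1}\cdot2\cdot16^r\sqrt\zeta\le128q^2\sqrt\zeta.$$

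For larger $R$, $V_R=0$. Hence every $V_R$ is at most $V:=128q^4L^{12}\sqrt\zeta\,(1+n\tau^2)$. Using (13) once more,

$$\sum_R\mathbb EV_R=\sum_{1\le|U|\le j_0}(2q^2)^{|U|}\,\mathbb EF_U^2\le4q^2n\le p^2V.$$

Lemma 5 therefore yields $\mathbb EG^q\le p^2V^{q/2}$. By Markov's inequality and the choice of $q$, we have $|G|\le\zeta^{-1/8}\sqrt V$ except with probability $p^{-28}$.

Finally, (10) gives $|\mathbb EF-\mathbb E_\mu F|\le n\tau^2\sqrt\zeta$. Adding the three errors and using $q\le CL$ proves the lemma. ∎

## D Proof of Theorem 2

We verify (3) with $\eta=1/p$ and $v=1$. In this section $q=\lceil20L\rceil$, and $\|\cdot\|_q$ is the $L^q$ norm over the data. Note that $q\le n$.

**A quadratic form.** Fix $k$ and $d<D$, and write $a=a_d$. For $\omega\in[p]^d$, partition the sample by splitting every node at step $l$ on feature $\omega_l$. Summing over the resulting cells, set

$$Q_\omega=\frac1a\sum_Ae_A(x_k)e_A(x_k)^T.$$

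This is an orthogonal projection whose diagonal entries all equal $1/a$. The features above any fixed position in a tree are i.i.d. uniform. By linearity, $pI_{k,d}=\mathbb E_\omega\,y^TQ_\omega y$ for uniform $\omega$.

The *pattern* of $\omega$ records the positions and identities of its active entries. Fix a pattern with $t$ active entries, and let $S'$ be the set of features among them. Let $Q$ be the average of $Q_\omega$ given the pattern, and put $Q^\circ=Q-\mathrm{Id}/a$. The diagonal contribution $\|y\|^2/a$ is the same for every $k$, so only $y^TQ^\circ y$ matters.

Write $y=z+u+r$. Here $z=f_k(x_k)$, taken to be zero if $k\notin S$, and $u=\sum_{j\in S'\setminus\{k\}}f_j(x_j)$. The remainder $r$ is independent of $(Q,z,u)$ and has i.i.d. centered entries of sub-Gaussian norm $O(1)$.

Put $z'=z+u$ and $\xi=r^TQ^\circ z'/\|Q^\circ z'\|$, with $0/0=0$. Since $0\preceq Q\preceq\mathrm{Id}$,

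$$2|r^TQ^\circ z'|\le\tfrac12\|Q^\circ z'\|^2+2\xi^2\le\tfrac12\big(z'^TQz'+\|z'\|^2/a\big)+2\xi^2.$$

Define $\mathcal R=2u^TQu+3\|u\|^2/a+2\xi^2+|r^TQ^\circ r|$. Expanding the quadratic form gives

$$y^TQ^\circ y\le\mathcal R\quad(k\notin S),\qquad y^TQ^\circ y\ge\tfrac14z^TQz-3\|z\|^2/a-\mathcal R\quad(k\in S).\tag{14}$$

**The remainder.** By independence, $\|\xi^2\|_q\le Cq$. For each $\omega$, apply (P1) and (P2) conditionally on the partition and $u$. Minkowski's and Bernstein's inequalities then give

$$\big\|u^TQu+\|u\|^2/a\big\|_q\le\frac{Cq}a\big\|\|u\|^2\big\|_q\le Cq2^d\sum_{j\in S'}\gamma_j^2.$$

For $i\ne i'$ we have $|Q^\circ_{ii'}|\le P_{ii'}/a$, where $P_{ii'}$ is the probability over $\omega$, given the pattern, that $i$ and $i'$ share a cell. To bound $\mathbb EP_{ii'}^q$, draw $q$ independent sequences with this pattern. They contain $M=q(d-t)$ inactive entries.

Reveal the active columns, and then follow the sequences one after another. Each inactive column used for the first time keeps the pair together with conditional probability at most $1/2$. If $d\ge1$, then $D\ge2$ and $s\le p/2$, so each entry is a repeat with conditional probability at most $2M/p$. Consequently

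$$\mathbb EP_{ii'}^q\le2^{-M}(1+2M/p)^M,\qquad\|P_{ii'}\|_q\le2^{t-d}e^{2qd^2/p}\le C2^{t-d}.$$

These bounds are trivial for $d=0$. Thus $\big\|\|Q^\circ\|_F\big\|_q\le C2^t$, and Hanson–Wright gives $\|r^TQ^\circ r\|_q\le Cq2^t$.

Now average over patterns. We have $\mathbb E2^t=(1+s/p)^d\le e$ and $\mathbb E\sum_{j\in S'}\gamma_j^2\le d/p$. Since $2^D\le p$, Minkowski's inequality gives

$$\Big\|\sum_{d<D}\mathbb E_\omega\mathcal R\Big\|_q\le CqD.\tag{15}$$

**The signal.** Let $k\in S$. With probability at least $1-d/p\ge1/2$, the sequence $\omega$ avoids $k$, and its partition is then independent of $x_k$. Match the points within each cell by a fixed rule, and let $Y_\omega=\sum|z_i-z_{i'}|$ over the $n/2$ pairs. By (P3) and Cauchy–Schwarz,

$$z^TQ_\omega z\ge Y_\omega^2/n\ge n\gamma_k^2/128-(Y_\omega-\mathbb EY_\omega)^2/n.$$

The last term has $L^q$ norm at most $Cq$, by Hoeffding's inequality. Also $\|z\|^2\le K^2n\gamma_k^2$.

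**Conclusion.** Put $b=\sum_{d<D}\|y\|^2/a_d$. Combine these bounds with (14), (15) and Markov's inequality. With probability at least $1-p^{-10}$, for all $k$,

$$pI_k\le b+CDL\quad(k\notin S),\qquad pI_k\ge b+cDn\gamma_k^2-3K^22^D\gamma_k^2-CDL\quad(k\in S).$$

If $D\ge6K^2/c$, the term $3K^22^D\gamma_k^2$ is at most half of $cDn\gamma_k^2$, because $2^D\le n$. Otherwise it is bounded by a constant. Since $n\gamma_k^2\ge n/\kappa\ge C_*L$, inequality (3) follows. This completes the proofs of Theorems 2 and 3. ∎
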